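# The Price of Many Objectives in Offline Bandits: Three Growth Laws for Symmetric Reward Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning Pareto-optimal policies from logged data should become harder as objectives are added, but how much harder has not been known for general reward models. We settle this for contextual bandits with i.i.d. logs that cover the Pareto front, when each of the $m$ mean rewards lies in a given bounded class that is closed under negation. Fix a sufficiently small accuracy $\varepsilon$ for the normalized Tchebycheff regret at the worst preference. The minimax sample size is then either infinite or grows with $m$ in one of exactly three ways. It is $\Theta(\log m)$ if the class is totally bounded in the supremum norm. For the other classes of finite fat-shattering dimension, it is $\Theta(m)$ if the class excludes a combinatorial pattern called a star, and $\Theta(m\log m)$ otherwise. When regret is averaged over preferences, the finite possibilities are $\Theta(\log m)$ and $m^{1-\Theta(\varepsilon)}$. The exponential gap persists when the objectives share an unknown representation. Our learner needs the coverage constant, but neither the propensities nor the ideal point, and its guarantees do not depend on the number of actions. We make no claim of computational efficiency.

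## 1 Introduction

Offline policy learning replaces experimentation with records of past decisions. For a single reward, pessimistic methods succeed once the records cover one good policy (Rashidinejad et al. 2021; Xie et al. 2021). Many decisions are judged by a long list of outcomes, however, such as one per side effect or one per affected group. A practitioner then needs to know how the data requirement scales with the length of that list.

Cheng et al. (2026) formalized this problem as the offline multi-objective bandit. They score a policy in each context by its largest weighted shortfall from the ideal point, and they assume that Pareto-optimal policies are covered with a constant $\kappa$. Fitting one wide network per objective, they state a sub-optimality bound of order $m\kappa\sqrt{\tilde d/n}$ up to logarithms, where $\tilde d$ is an effective dimension. This corresponds to a sample size quadratic in $m$, and no lower bound accompanies it. Recent results for tabular reinforcement learning have a cost that is only logarithmic in the number of rewards (Chen and Zhang 2026; Wang 2026).

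Two questions follow. (i) Growth: *How can the amount of data needed to learn the Pareto front depend on the number of objectives?* (ii) Structure: *Which property of the reward model decides the answer?*

We answer both for i.i.d. logs and bounded, realizable reward classes that are closed under negation. The growth rates below are taken as $m\to\infty$, at fixed coverage and fixed, sufficiently small accuracy.

- We classify every such class that contains a non-constant function. For the worst preference, the sample complexity is $\Theta(\log m)$, $\Theta(m)$, $\Theta(m\log m)$ or infinite, and we give a necessary and sufficient condition for each case (Theorem 1).
- We also classify the preference-averaged metric of Cheng et al., rescaled to have constant range. Its sample complexity is $\Theta(\log m)$, $m^{1-\Theta(\varepsilon)}$ or infinite.
- We give a learner with finite-sample guarantees for general classes. It handles an unknown ideal point and an unknown logging policy, with no dependence on the number of actions (Theorem 2).
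- We show that no shared representation produces a worst-preference rate strictly between $\log m$ and $m$ (Theorem 3).

All three finite laws occur for familiar models. A norm ball of the neural tangent kernel (NTK) on a fixed sphere has law $\log m$. Monotone response curves have law $m$. Clipped ReLU networks with three hidden units and unrestricted weights have law $m\log m$.

## 2 Problem Setting

This section fixes the data model, the performance measures and the reward classes. We assume throughout that $m\ge2$ and that suprema and approximate minimizers can be taken measurable. Logarithms are natural.

### 2.1 Offline Multi-Objective Contextual Bandits

A context $x=(x_1,\dots,x_K)\in\mathcal U^K$ lists one feature for each of $K\ge2$ actions. The log consists of i.i.d. records $(x_t,a_t,r_t)$ with $x_t\sim\rho$, $a_t\sim\mu(\cdot\mid x_t)$ and

$$r_{t,i}=h_i(u_t)+\xi_{t,i},\qquad u_t:=x_{t,a_t},\qquad i\in[m].$$

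The noise satisfies $\mathbb E[e^{s\xi_{t,i}}\mid x_t,a_t]\le e^{s^2/2}$ for all real $s$, and its coordinates may be dependent. The learner knows none of $\rho$, $\mu$ and $h$. We write $\nu$ for the law of $u_t$.

A policy maps a context $x$ and a preference $\lambda$ in the simplex $\Delta^{m-1}$ to a mixture $\pi(x,\lambda)$ of actions. For a mixture $p$ and a function $g$ on $\mathcal U$, let $g(x,p)=\sum_a p_a\,g(x_a)$.

### 2.2 Performance Evaluation via Tchebycheff Scalarization

For $g:\mathcal U\to\mathbb R^m$, the Tchebycheff loss is

$$\ell_g(p\mid x,\lambda)=\max_i\lambda_i\Big(\max_a g_i(x_a)-g_i(x,p)\Big).$$

The inner maxima form the ideal point. The regret is $\mathrm{Reg}(p\mid x,\lambda)=\ell_h(p\mid x,\lambda)-\min_q\ell_h(q\mid x,\lambda)$.

Weights in the simplex shrink as $m$ grows. Write a uniform $\lambda$ as i.i.d. exponentials divided by their sum, which is independent of $\lambda$. This gives

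$$\mathbb E\max_{i\in I}\lambda_i=H_{|I|}/m,\qquad H_k:=1+\tfrac12+\dots+\tfrac1k. \tag{1}$$

With rewards in $[-1,1]$, every policy therefore has average regret at most $2H_m/m$. A meaningful comparison across $m$ requires normalization.

**Definition 1 (Sub-optimality).** With $x\sim\rho$, and $\lambda$ uniform in the second expression,

$$\mathrm{SubOpt}_\infty(\pi)=\mathbb E_x\sup_\lambda\frac{\mathrm{Reg}(\pi(x,\lambda)\mid x,\lambda)}{\|\lambda\|_\infty},\qquad \mathrm{SubOpt}_{\rm avg}(\pi)=\frac m{H_m}\,\mathbb E_{x,\lambda}\mathrm{Reg}(\pi(x,\lambda)\mid x,\lambda).$$

The second is the metric of Cheng et al. multiplied by $m/H_m$. By (1), $\mathrm{SubOpt}_{\rm avg}\le\mathrm{SubOpt}_\infty$.

### 2.3 Reward Function Approximation

In the basic model, every $h_i$ belongs to a known class $\mathcal F\subseteq[-1,1]^{\mathcal U}$. The class is *symmetric* if $\mathcal F=-\mathcal F$, so that any modeled quantity can be either a gain or a cost.

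To allow shared representations, we also consider a known family $\mathfrak G$ of such classes. All objectives lie in the same unknown $\mathcal G\in\mathfrak G$. We then put $\mathcal F=\bigcup_{\mathcal G}\mathcal G$ and $\mathcal H=\bigcup_{\mathcal G}\mathcal G^m$. The basic model is $\mathfrak G=\{\mathcal F\}$.

We use two covering numbers, both of radius $\tau$ and with centers valued in $[-1,1]$:

- $N(\tau,n)$ is the largest sup-norm covering number of $\mathcal F$ restricted to $n$ points.
- $M(\tau)$ is the supremum over $\mathcal G\in\mathfrak G$ of the sup-norm covering number of $\mathcal G$ on all of $\mathcal U$.

## 3 Learning Algorithm

The learner takes $2n$ records. It uses the first half to score the models in $\mathcal H$. It uses the contexts of the second half to select a model whose Pareto front is supported by the data.

### 3.1 Reward Estimation by Scores

Let $[y]_\gamma=(|y|-\gamma)_+$, applied coordinatewise to vectors. Let $\|\cdot\|$ be either the $\ell_2$ or the $\ell_\infty$ norm on $\mathbb R^m$.

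**Definition 2 (Score).** A function $S:\mathcal H\to[0,\infty)$ computed from $n$ records is a *$(\gamma,\eta)$-score* for $\|\cdot\|$ if, in every instance with $h\in\mathcal H$,

$$\mathbb E\Big[S(h)+\sup_{g\in\mathcal H}\Big\{\frac1n\sum_{t=1}^n\big\|[g(u'_t)-h(u'_t)]_\gamma\big\|^2-S(g)\Big\}\Big]\le\eta ,$$

where $u'_1,\dots,u'_n$ are fresh independent draws from $\nu$.

A score is a graded substitute for a confidence set. Its errors add in expectation, which lets us avoid a union bound over objectives.

To construct scores, take a smallest $\tau$-cover $\mathcal C\subset[-1,1]^n$ of $\mathcal F$ on $u_1,\dots,u_n$, chosen from the features alone. Let $\mathcal W$ consist of the vectors with entries $w_t=\operatorname{sign}(c_t-c'_t)[c_t-c'_t]_{2\tau}$ for $c,c'\in\mathcal C$. For $f\in\mathcal F$, define

$$T_i(f)=\max_{w\in\mathcal W}\sum_{t=1}^n\big(2w_t(r_{t,i}-f(u_t))-w_t^2\big)\ \ge0. \tag{2}$$

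The *sum score* of $g\in\mathcal H$ is $\frac4n\sum_iT_i(g_i)$, and its *max score* is $\frac{4M(\tau)^2}n\max_iT_i(g_i)$. A third construction, the *cascade score*, repeatedly halves the region on which an objective is uncertain. Appendices A.2 and A.4 give the details and the corresponding parameters.

### 3.2 Pessimistic Policy Construction

The ideal point depends on all actions, including those never logged. We handle this by asking a candidate model to exhibit reliable mixtures that dominate every action.

Given contexts $x'_1,\dots,x'_n$, a *plan* $(f,P)$ consists of $f\in\mathcal H$ and a mixture $P(x,a)$ for each of these contexts $x$ and each action $a$. We require $f(x,P(x,a))\ge f(x_a)$ in every coordinate. Define

$$D(f,P;g)=\frac1n\sum_{t=1}^n\Big\|\max_a\big[(f-g)(x'_t,P(x'_t,a))\big]_\gamma\Big\|^2,$$

$$\Psi(f,P)=\kappa S(f)+\sup_{g\in\mathcal H}\{D(f,P;g)-\kappa S(g)\}\ \ge0. \tag{3}$$

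The maximum over $a$ is taken separately in each coordinate. A plan has small $\Psi$ when its model fits the data and no other well-fitting model disputes the values of its mixtures.

### 3.3 Approximating the Full Pareto Front

> **Algorithm 1: Certified Pareto Plan**
>
> **Require:** $2n$ records, the coverage constant $\kappa$, and a $(\gamma,\eta)$-score construction.
>
> 1. Compute $S$ from records $1,\dots,n$.
> 2. Given a query context $x$, put $x'_t=x_{n+t}$ for $t<n$ and $x'_n=x$.
> 3. Choose a plan with $\Psi(\hat f,\hat P)\le\inf\Psi+\gamma^2$, by a rule that ignores the order of $x'_1,\dots,x'_n$.
> 4. Given $\lambda$, compute $\hat q\in\arg\min_q\ell_{\hat f}(q\mid x,\lambda)$.
>
> **Output:** $\hat\pi(x,\lambda)=\sum_a\hat q_a\hat P(x,a)$.

The plan is chosen before the preference arrives, so one plan serves the whole front at $x$. Treating the query symmetrically with the other contexts removes the need for uniform convergence over policies. This is why $K$ does not enter the bounds.

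## 4 Generalization Analysis

The classification uses three properties of a class. The first is standard: $\mathcal F$ is *totally bounded* if it has a finite sup-norm cover on $\mathcal U$ at every positive radius.

**Definition 3 (Fat-shattering).** Points $u_1,\dots,u_d$ are *$\gamma$-shattered* if there are levels $y_j$ such that, for each $\sigma\in\{\pm1\}^d$, some $f\in\mathcal F$ has $\sigma_j(f(u_j)-y_j)\ge\gamma$ for all $j$. The class has *finite fat-shattering dimension* if, for each $\gamma>0$, such sets have bounded size.

**Definition 4 (Star).** A *$(\gamma,\delta)$-star of size $s$* consists of points $u_1,\dots,u_s$ and functions $f_0,\dots,f_s\in\mathcal F$ such that, for all distinct $j,k\in[s]$,

$$|f_j(u_j)-f_0(u_j)|>\gamma,\qquad |f_j(u_k)-f_0(u_k)|\le\delta .$$

The class is *star-free* if for every $\gamma>0$ there are $\delta>0$ and $s$ for which no such star exists.

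Large shattered sets and large $(\gamma,\gamma/2)$-stars both contain many well-separated functions. A totally bounded class is therefore star-free and has finite fat-shattering dimension.

**Assumption 1 (Realizability).** $h\in\mathcal H$.

**Assumption 2 (Pareto Coverage).** For $\rho$-almost every $x$ and every $\lambda$, some minimizer $p$ of $\ell_h(\cdot\mid x,\lambda)$ satisfies $p_a\le\kappa\mu(a\mid x)$ for all $a$.

Assumption 2 is the coverage condition of Cheng et al. for a fixed logging policy.

Let $n_\infty(m,\varepsilon)$ be the least number of records with which some learner achieves $\mathbb E\,\mathrm{SubOpt}_\infty\le\varepsilon$ on all instances satisfying both assumptions. Define $n_{\rm avg}(m,\varepsilon)$ in the same way.

**Theorem 1 (Classification).** *Let $\mathcal H=\mathcal F^m$, where $\mathcal F\subseteq[-1,1]^{\mathcal U}$ is symmetric and contains a non-constant function. There is $\varepsilon_0(\mathcal F)>0$ such that, for all fixed $\varepsilon\in(0,\varepsilon_0]$, $\kappa\ge2$ and $K\ge2$, the following holds as $m\to\infty$.*

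| | The class $\mathcal F$ | $n_\infty$ | $n_{\rm avg}$ |
|---|---|---|---|
| (i) | totally bounded | $\Theta(\log m)$ | $\Theta(\log m)$ |
| (ii) | finite fat-shattering dimension, star-free, not totally bounded | $\Theta(m)$ | $m^{1-\Theta(\varepsilon)}$ |
| (iii) | finite fat-shattering dimension, not star-free | $\Theta(m\log m)$ | $m^{1-\Theta(\varepsilon)}$ |
| (iv) | infinite fat-shattering dimension at some scale | $\infty$ | $\infty$ |

*Here $m^{1-\Theta(\varepsilon)}$ means both $\Omega(m^{1-C\varepsilon})$ and $O(m^{1-\varepsilon/25})$, with $C$ depending only on $\mathcal F$. Multiplicative constants may depend on $\mathcal F,\varepsilon,\kappa$, but not on $K$.*

The four cases are exclusive and exhaustive. In particular, no such class has a worst-preference law like $\sqrt m$, $m\log\log m$ or $m^2$. The upper bounds come from the next result, which does not require symmetry.

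**Theorem 2 (Finite-Sample Bounds).** *Let Assumptions 1 and 2 hold for any family $\mathfrak G$. Fix $\tau>0$, and write $N=N(\tau,2n)$ and $M=M(\tau)$. Algorithm 1 has the following guarantees.*

*(a) With the better of the sum and max scores,*

$$\mathbb E\,\mathrm{SubOpt}_\infty\le70\tau+33\sqrt{\frac{\kappa\min\{m\log N,\ M^2\log(mN^2)\}}n}.$$

*(b) With the sum score, for every $\alpha\in[0,1]$,*

$$\mathbb E\,\mathrm{SubOpt}_{\rm avg}\le48\tau+8\alpha+49\sqrt{\frac{\kappa\,m^{1-\alpha}\log N}n}.$$

*(c) If $\mathcal F$ is star-free and has finite fat-shattering dimension, then with the cascade score,*

$$\mathbb E\,\mathrm{SubOpt}_\infty\le14\tau+C(\mathcal F,\tau)\sqrt{\kappa m/n}.$$

**Theorem 3 (Shared Representations).** *Let $\mathfrak G$ be a family of symmetric classes whose union has finite fat-shattering dimension and contains a non-constant function. Fix $\kappa\ge2$, $K\ge2$ and a sufficiently small $\varepsilon>0$. If $M(\tau)<\infty$ for all $\tau>0$, then $n_\infty$ and $n_{\rm avg}$ are $\Theta(\log m)$. Otherwise $n_\infty$ is both $\Omega(m)$ and $O(m\log m)$, and $n_{\rm avg}=m^{1-\Theta(\varepsilon)}$.*

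Linear growth may be surprising, since every record reveals all $m$ rewards. Its cause is that the maximum over objectives sits inside the expectation over contexts. Each objective can be uncertain on its own $1/m$ fraction of the contexts, and these fractions together fill the space. A Ramsey argument shows that every class that is not totally bounded permits this. A star also hides *where* each objective matters, which costs the extra logarithm.

Symmetry cannot simply be dropped. If every function in $\mathcal F$ is increasing on a line, the largest feature is always optimal and no data are needed.

## 5 Results for Specific Reward Classes

**Kernel balls: $\log m$.** Consider a norm ball of a continuous kernel on a compact metric space, scaled into $[-1,1]$ and containing a non-constant function. It is totally bounded by the Arzelà–Ascoli theorem. This includes the NTK on a sphere of fixed dimension. The constant $M(\tau)$ can be very large, so the logarithmic regime may begin late.

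**Monotone curves: $m$.** Consider all monotone maps $[0,1]\to[-1,1]$, in either direction. Step functions show that this class is not totally bounded. Rounding values shows that $N(\tau,n)$ is polynomial in $n$, so the fat-shattering dimension is finite (Appendix A.3).

The class is also star-free. A large $(\gamma,\delta)$-star has three points $u<v<w$ on which $f_0$ varies by at most $\delta$. The function attached to $v$ is within $2\delta$ of $f_0(v)$ at $u$ and at $w$, and hence at $v$. This is impossible when $\delta=\gamma/2$.

**Separate ReLU networks: $m\log m$.** Take networks with one hidden layer of fixed width at least three, unrestricted weights and outputs clipped to $[-1,1]$, on the unit sphere of $\mathbb R^d$ with $d\ge2$. Their fat-shattering dimension is finite (Bartlett et al. 2019). For $b>0$ the class contains

$$(bu_2+u_1)_++(bu_2-u_1)_+-2(bu_2)_+=(|u_1|-b|u_2|)_+.$$

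As $b$ grows, rotations of this function form arbitrarily large stars around $f_0=0$.

**A shared trunk: $\log m$.** Suppose instead that $h_i=\langle\theta_i,\phi\rangle$ with $\|\theta_i\|_1\le1$, where the unknown $\phi$ consists of a fixed number $k$ of such networks. Then $M(\tau)\le(1+2/\tau)^k$, and $N(\tau,n)$ remains polynomial in $n$. Theorem 3 gives an exponential saving over separate networks.

**Dimension-free linear models.** Let features and parameters range over the unit ball of an infinite-dimensional Hilbert space. An orthonormal sequence forms stars, so the law is $m\log m$. Here Theorem 2 is also nearly tight in all parameters at once. For all $m\ge2$, $\kappa\ge2$ and $\varepsilon\le1/5$,

$$c\,\kappa m\varepsilon^{-4}\le n_\infty(m,\varepsilon)\le C\,\kappa m\varepsilon^{-4}\log(\kappa m/\varepsilon), \tag{4}$$

with absolute constants $c,C>0$ (Appendix C).

## 6 Related Work

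**Offline and Multi-Objective Policy Learning.** The problem, the averaged metric and the coverage condition come from Cheng et al. (2026). Their statement allows adaptive logging, which ours does not. Alizadeh et al. (2023) study pessimistic off-policy optimization with several objectives, and Qiu et al. (2024) study online Tchebycheff learning. Chen and Zhang (2026) and Wang (2026) obtain logarithmic dependence on the number of rewards in tabular models. Our criterion (3) builds on version-space pessimism (Xie et al. 2021). The symmetric treatment of the query is the leave-one-out device of Haussler, Littlestone, and Warmuth (1994).

**Learning with Many Outputs.** Raman, Subedi, and Tewari (2024) show that a class with a fixed number of outputs is learnable exactly when each output is, and they leave optimal sample complexity open. When each binary output is judged separately, the sample size need not grow with their number (Bun, Nissim, and Stemmer 2015). The direct sums of Hanneke, Moran, and Waknine (2024) and More, Das, and Gupta (2026) concern classification on product domains. To our knowledge, no earlier work classifies growth in $m$ for noisy real-valued outputs on shared inputs, or for policy learning under partial coverage.

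**Stars and Scale-Sensitive Dimensions.** The star number is due to Hanneke and Yang (2015), and Foster et al. (2021) use a real-valued version. For one binary target, logarithmic factors are known to be tied to such patterns (Massart and Nédélec 2006; Hanneke 2016). Our cascade adapts disagreement-based learning (Cohn, Atlas, and Ladner 1994; Hanneke 2016), and (2) uses offset processes (Liang, Rakhlin, and Sridharan 2015). Lemma 2 is a known compression argument (Moran and Yehudayoff 2016; Hanneke, Kontorovich, and Sadigurschi 2019), included for completeness. Lemma 4 is a scale-sensitive relative of the Ramsey argument of Li et al. (2022). Case (iv) parallels Bartlett, Long, and Williamson (1996).

## 7 Conclusion and Discussion

For bounded symmetric reward classes and i.i.d. logs that cover the Pareto front, the worst-preference price of $m$ objectives at small fixed accuracy is $\log m$, $m$, $m\log m$ or infinite. Total boundedness, stars and fat-shattering decide which law applies. NTK balls and finite networks with unrestricted weights lie on opposite sides of the exponential gap, so a kernel analysis need not predict how separate networks scale.

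Three questions remain open. We have not determined which rates between $m$ and $m\log m$ shared representations can produce. We have not treated adaptively collected logs. Finally, an efficient implementation of Algorithm 1 will require additional structure.

## Appendix A: Upper Bounds

### A.1 From Scores to Policies

**Proposition 1.** *Under Assumptions 1 and 2, Algorithm 1 with a $(\gamma,\eta)$-score satisfies*

$$\mathbb E\,\mathrm{SubOpt}_\infty\le7\gamma+4\sqrt{\kappa\eta}.$$

*If the norm is $\ell_2$, then also $\mathbb E\,\mathrm{SubOpt}_{\rm avg}\le8\gamma+8\alpha+6\sqrt{\kappa\eta m^{-\alpha}}$ for all $\alpha\in[0,1]$.*

**Proof.** *Step 1: the true model has a good plan.* Fix $x$ and $a$, and let $z_i=\max_bh_i(x_b)$. For $\beta>0$, take $\lambda_i\propto1/(z_i-h_i(x_a)+\beta)$. A covered minimizer $p$ has loss no larger than that of action $a$, so $h_i(x,p)\ge h_i(x_a)-\beta$ for all $i$. A limit point as $\beta\to0$ gives a mixture with

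$$P^*(x,a)\le\kappa\mu(\cdot\mid x),\qquad h(x,P^*(x,a))\ge h(x_a).$$

Thus $(h,P^*)$ is a plan. Since $[\cdot]_\gamma^2$ is convex, for all $g$ and $i$,

$$\max_a\big[(h_i-g_i)(x,P^*(x,a))\big]_\gamma^2\le\kappa\sum_b\mu(b\mid x)\,[h_i(x_b)-g_i(x_b)]_\gamma^2 .$$

For the analysis, draw a fresh action from $\mu$ at each $x'_t$, and call its feature $u'_t$. Summing or maximizing over $i$ shows that $D(h,P^*;g)$ is at most $\kappa$ times the expectation of $\frac1n\sum_t\|[g(u'_t)-h(u'_t)]_\gamma\|^2$ over these actions. Move that expectation outside the supremum in (3). Definition 2 then gives $\mathbb E\Psi^*\le\kappa\eta$, where $\Psi^*=\Psi(h,P^*)$.

*Step 2: the two plans check each other.* By (3) and the choice of $(\hat f,\hat P)$,

$$D(\hat f,\hat P;h)\le\Psi^*+\gamma^2+\kappa S(h)-\kappa S(\hat f),\qquad D(h,P^*;\hat f)\le\Psi^*+\kappa S(\hat f)-\kappa S(h).$$

Adding these inequalities gives

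$$D(\hat f,\hat P;h)+D(h,P^*;\hat f)\le2\Psi^*+\gamma^2. \tag{5}$$

*Step 3: regret at one context.* At $x\in\{x'_1,\dots,x'_n\}$, put

$$e_i=\max_a|(\hat f_i-h_i)(x,\hat P(x,a))|,\qquad e_i^*=\max_a|(\hat f_i-h_i)(x,P^*(x,a))|.$$

Let $\hat z$ be the ideal point of $\hat f$. The domination property of $P^*$ gives $z_i\le\hat z_i+e_i^*$. That of $\hat P$ gives $h_i(x,\hat p)\ge\hat f_i(x,\hat q)-e_i$ for $\hat p=\sum_a\hat q_a\hat P(x,a)$. Hence

$$\ell_h(\hat p)\le\min\ell_{\hat f}+\max_i\lambda_i(e_i+e_i^*).$$

Exchanging the roles of the two plans gives $\min\ell_{\hat f}\le\min\ell_h+\max_i\lambda_i(e_i+e_i^*)$. With $d_i(x)=[e_i]_\gamma+[e_i^*]_\gamma\in[0,4]$, we obtain, for all $\lambda$,

$$\mathrm{Reg}(\hat p\mid x,\lambda)\le4\gamma\|\lambda\|_\infty+2\max_i\lambda_id_i(x). \tag{6}$$

*Step 4: averaging.* The contexts $x'_t$ are i.i.d. and independent of $S$, and the plan ignores their order. So (5) gives

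$$\mathbb E\|d(x'_n)\|^2=\mathbb E\frac1n\sum_t\|d(x'_t)\|^2\le4\kappa\eta+2\gamma^2 .$$

Combined with (6), this proves the first bound.

For the second, put $\theta=\alpha(\log m)/m$. Then

$$\max_i\lambda_id_i\le4\theta+\Big(\sum_i(\lambda_i-\theta)_+^2d_i^2\Big)^{1/2}.$$

A uniform $\lambda$ has $\Pr(\lambda_i>y)=(1-y)^{m-1}$, so

$$\mathbb E(\lambda_i-\theta)_+^2=\frac{2(1-\theta)^{m+1}}{m(m+1)}\le2m^{-2-\alpha}.$$

The vector $d$ does not depend on $\lambda$, and $H_m\ge\max\{1,\log m\}$. Therefore (1) and (6) give

$$\mathbb E\,\mathrm{SubOpt}_{\rm avg}\le4\gamma+8\alpha+2\sqrt{2m^{-\alpha}(4\kappa\eta+2\gamma^2)},$$

which implies the claim. ∎

### A.2 The Sum and Max Scores

The next lemma concerns one objective, so we drop the index $i$. It holds for any feature distribution, with $u'_1,\dots,u'_n$ denoting fresh draws from that distribution.

**Lemma 1.** *There is a random variable $Z$ with $\mathbb Ee^{Z/33}\le N(\tau,2n)^2$ such that, for all $f\in\mathcal F$,*

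$$4T(h)+\Big(\sum_t[f(u'_t)-h(u'_t)]_{6\tau}^2-4T(f)\Big)_+\le Z, \tag{7}$$

$$\sum_t[f(u_t)-h(u_t)]_{4\tau}^2\le2(T(f)-T(h))+Z/2. \tag{8}$$

**Proof.** Write $N=N(\tau,2n)$. Let

$$Z_1=T(h),\qquad Z_2=\max_{w\in\mathcal W}\sum_t(-2w_t\xi_t-w_t^2/2).$$

Both are nonnegative because $0\in\mathcal W$. Condition on the features and bound each exponentiated maximum by a sum. The noise assumption gives $\mathbb Ee^{Z_1/2}\le N^2$ and $\mathbb Ee^{Z_2/4}\le N^2$.

Given $f$, form $w\in\mathcal W$ from cover elements $c$ near $h$ and $c'$ near $f$. Then

$$w_t(h(u_t)-f(u_t))\ge w_t^2,\qquad |w_t|\ge[f(u_t)-h(u_t)]_{4\tau}.$$

It follows that $T(f)\ge\frac12\sum_tw_t^2-Z_2$, and so

$$\sum_t[f(u_t)-h(u_t)]_{4\tau}^2\le2T(f)+2Z_2. \tag{9}$$

Next choose a $\tau$-cover of size at most $N$ that depends only on the set of all points $u_t,u'_t$. For an element $c$ of this cover, let $b_c=[c-h]_{5\tau}^2\in[0,4]$. Put

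$$Z_3=\max_c\sum_t\big(b_c(u'_t)-2b_c(u_t)\big).$$

Taking $c$ near $h$ shows that $Z_3\ge0$. Given the unordered pairs $\{u_t,u'_t\}$, each summand has the form $-\frac12(b+b')\pm\frac32(b-b')$, with independent fair signs. Its moment generating function at $1/9$ is at most

$$\exp\Big(-\frac{b+b'}{18}+\frac{(b-b')^2}{72}\Big)\le1.$$

Thus $\mathbb Ee^{Z_3/9}\le N$. If $c$ is near $f$, then $[f-h]_{6\tau}^2\le b_c\le[f-h]_{4\tau}^2$ on all $2n$ points. With (9), this gives

$$\sum_t[f(u'_t)-h(u'_t)]_{6\tau}^2\le4T(f)+4Z_2+Z_3 .$$

Now $Z=4Z_1+4Z_2+Z_3$ satisfies (7) and (8). Finally, $Z/33$ is a convex combination of $Z_1/2$, $Z_2/4$ and $Z_3/9$, so the moment bound follows by convexity. ∎

Let $Z^{(i)}$ be this variable for objective $i$. Jensen's inequality gives

$$\mathbb EZ^{(i)}\le66\log N,\qquad \mathbb E\max_iZ^{(i)}\le33\log(mN^2).$$

Summing (7) over objectives shows that **the sum score is a $(6\tau,\ 66m\log N/n)$-score for $\ell_2$.**

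For the max score, let $h\in\mathcal G^m$ and $g\in(\mathcal G')^m$. Cover each of these two classes by at most $M$ balls of radius $\tau$. Group the indices $i$ by a pair of balls containing $(h_i,g_i)$. There are at most $M^2$ groups, and within a group the functions $g_i-h_i$ differ by at most $4\tau$ everywhere. Using one representative from each group and then (7),

$$\sum_t\big\|[g(u'_t)-h(u'_t)]_{10\tau}\big\|_\infty^2\le M^2\Big(4\max_iT_i(g_i)+\max_iZ^{(i)}\Big).$$

Also $4T_i(h_i)\le Z^{(i)}$. Hence **the max score is a $(10\tau,\ 66M^2\log(mN^2)/n)$-score for $\ell_\infty$.**

### A.3 Polynomial Covers

We use the following characterization from Alon et al. (1997). For a uniformly bounded class, these three statements are equivalent:

- The fat-shattering dimension is finite at every scale.
- $\log N(\tau,n)=o(n)$ for every $\tau>0$.
- Uniform convergence holds: $\sup_q\mathbb E\sup_f|qf-q_kf|\to0$ as $k\to\infty$.

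Here $qf$ is the mean of $f$ under a distribution $q$, and $q_k$ is the empirical measure of $k$ independent draws from $q$. By the second statement, these properties pass from $\mathcal F$ to the class $\{|f-g|:f,g\in\mathcal F\}$.

**Lemma 2.** *If $\mathcal F$ has finite fat-shattering dimension, then for each $\tau>0$ the number $N(\tau,n)$ is bounded by a polynomial in $n$.*

**Proof.** The dual class of evaluation maps $f\mapsto f(u)$ also has finite fat-shattering dimension. To see this, take a large dually $\gamma$-shattered set, and keep $2^d$ functions whose levels lie in an interval of length $\gamma$. Index them by $\{\pm1\}^d$. The $d$ points that realize the coordinate sign patterns are $\gamma/2$-shattered by $\mathcal F$, so $d$ is bounded.

Choose $k$ so that the expected uniform deviation is below $\tau$ both for the dual class and for $\{|f-g|\}$. Fix a set $V$ of $n$ points, and partition $[-1,1]$ into $\lceil2/\tau\rceil$ cells of length at most $\tau$. For every $k$-tuple from $V$ and every pattern of cells realized on it, keep one realizing function. The resulting set $\mathcal F_0$ has at most $(n\lceil2/\tau\rceil)^k$ elements.

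Fix $f\in\mathcal F$. By the choice of $k$, for each distribution $q$ on $V$ some $g\in\mathcal F_0$ has $q|f-g|\le2\tau$. The minimax theorem for finite games gives a random $g\in\mathcal F_0$ with $\mathbb E|f(u)-g(u)|\le2\tau$ for all $u\in V$. By dual uniform convergence, its mean is uniformly within $\tau$ of an average of $k$ members of $\mathcal F_0$. Hence $N(3\tau,n)\le(n\lceil2/\tau\rceil)^{k^2}$. ∎

### A.4 The Cascade Score

In this subsection $\mathcal F$ is star-free and has finite fat-shattering dimension. We again begin with one objective.

**Lemma 3.** *For each $\tau>0$ there are a constant $A=A(\mathcal F,\tau)$ and a procedure with the following property. From $k$ i.i.d. noisy observations of $h\in\mathcal F$ under any feature law $q$, it returns $\hat f\in\mathcal F$ and $\hat R\subseteq\mathcal U$. With probability at least $1-Ae^{-k/A}$, we have $q(\hat R)\le1/2$ and $|\hat f-h|\le\tau$ everywhere outside $\hat R$.*

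**Proof.** Choose $\delta$ and $s$ such that there is no $(\tau,\delta)$-star of size $s$, and put $\beta=\delta/(2s^2)$. We claim that for every $f\in\mathcal F$, the set

$$R(f)=\{u:\ |g(u)-f(u)|>\tau\text{ for some }g\in\mathcal F\text{ with }q|g-f|\le\beta\}$$

has mass at most $1/2$. Suppose not. Draw $v_1,\dots,v_s$ independently from $q(\cdot\mid R(f))$, and let $g_j$ be a witness for $v_j$. For $l\ne j$, Markov's inequality gives

$$\Pr\big(|g_j(v_l)-f(v_l)|>\delta\big)\le2\beta/\delta=s^{-2}.$$

With positive probability none of these $s(s-1)$ events occurs. This produces a forbidden star and proves the claim.

Form $T$ as in (2), with covering radius $\beta/16$. Choose $\hat f$ with $T(\hat f)\le\inf T+1$, and let

$$\hat R=\{u:\ |g(u)-\hat f(u)|>\tau\text{ for some }g\in\mathcal F\text{ with }q_k|g-\hat f|\le\beta/2\}.$$

By (8), $q_k|\hat f-h|\le\beta/4+\sqrt{(2+Z/2)/k}$. Lemmas 1 and 2 show that this is at most $\beta/2$ except with probability exponentially small in $k$. In that case $|\hat f-h|\le\tau$ outside $\hat R$.

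Uniform convergence and the bounded-differences inequality give $\sup_{f,g}\big(q|f-g|-q_k|f-g|\big)\le\beta/2$, again except with exponentially small probability. In that case $\hat R\subseteq R(\hat f)$. All constants are independent of $q$ and $h$. ∎

*Construction.* Choose an integer $k_0\ge1$ such that $e^{-k_0l/4}+Ae^{-k_0l/A}\le4^{-l}$ for all integers $l\ge1$. Let $J$ be the largest positive integer with $8k_02^J\le n$, or $J=0$ if there is none. In both cases $2^{-J}\le16k_0/n$.

Start from $R_0=\mathcal U$. At level $j=1,\dots,J$, put $k_j=k_0(J-j+1)$ and take a fresh block of $2^{j+1}k_j$ records. The blocks use at most $8k_02^J$ records in total.

- If at least $k_j$ features in the block lie in $R_{j-1}$, apply Lemma 3 to the first $k_j$ such records. Call the estimate $\hat f_j$, and set $R_j=R_{j-1}\cap\hat R$.
- Otherwise set $R_j=R_{j-1}$ and choose $\hat f_j$ arbitrarily.

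Let $\operatorname{depth}(f)$ be the largest $j\le J$ such that $|f-\hat f_l|\le\tau$ on $R_{l-1}\setminus R_l$ for all $l\le j$. The score of $f$ is $S_1(f)=8\cdot2^{-\operatorname{depth}(f)}$.

*Analysis.* Call level $j$ successful if $\nu(R_j)\le2^{-j}$ and $|h-\hat f_j|\le\tau$ on $R_{j-1}\setminus R_j$. Let $j^*$ be the number of initial successful levels, so that $\operatorname{depth}(h)\ge j^*$.

Given success at all earlier levels, level $j$ can fail in two ways. First, the block may contain too few points although $\nu(R_{j-1})>2^{-j}$. By the Chernoff bound, this has probability at most $e^{-k_j/4}$. Second, Lemma 3 may fail for $q=\nu(\cdot\mid R_{j-1})$. The total probability is at most $4^{-(J-j+1)}$, and so

$$\mathbb E\,2^{-j^*}\le2^{-J}+\sum_{j=1}^J2^{-(j-1)}4^{-(J-j+1)}\le2\cdot2^{-J}\le32k_0/n .$$

Let $X_j$ count the fresh features $u'_t$ that lie in $R_j$, and put $Y=\max_{0\le j\le j^*}(X_j-2n2^{-j})_+$. The term $j=0$ vanishes. Conditionally on the records, for $1\le j\le j^*$,

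$$\mathbb E\,e^{X_j-2n2^{-j}}\le e^{-(3-e)n2^{-j}}\le e^{-2\cdot2^{J-j}}.$$

Since $y_+\le e^y$, summing over $j$ gives $\mathbb EY\le1$.

For any $f\in\mathcal F$, let $j=\min\{\operatorname{depth}(f),j^*\}$. Then $|f-h|\le2\tau$ outside $R_j$. Therefore

$$\frac1n\sum_t[f(u'_t)-h(u'_t)]_{2\tau}^2\le\frac{4X_j}n\le S_1(f)+8\cdot2^{-j^*}+\frac{4Y}n .$$

Also $S_1(h)\le8\cdot2^{-j^*}$. Run this construction for every objective on the same blocks, and add the scores. By linearity of expectation, **the cascade score is a $(2\tau,\ (512k_0+4)m/n)$-score for $\ell_2$.**

**Proof of Theorem 2.** Insert the three scores into Proposition 1, and use $4\sqrt{66}\le33$ and $6\sqrt{66}\le49$. ∎

## Appendix B: Lower Bounds

Every construction uses a uniform distribution over finitely many two-action contexts $(v,w)$. The two actions are logged with probabilities $1-1/\kappa$ and $1/\kappa$. Since $\kappa\ge2$, all mixtures are covered. For $K>2$, add unlogged duplicates of the first action.

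Noise is standard Gaussian and independent across objectives, except that *copies* of an objective share its noise. Copies thus carry no additional information. Whenever a tolerance $\delta$ appears, it is chosen sufficiently small after $n$ and $m$ are fixed.

The *gap* of objective $i$ at $(v,w)$ is $h_i(w)-h_i(v)$. Suppose this gap has magnitude at least $\gamma'$, and all gaps of the opposite sign have magnitude at most $\delta'$. Comparison with the action preferred by objective $i$ gives

$$\mathrm{Reg}(p\mid x,\lambda)\ge\gamma'\lambda_i\,p_{\rm wrong}-\delta'\|\lambda\|_\infty, \tag{10}$$

where $p_{\rm wrong}$ is the mass on the other action.

We also use two standard facts. If two data laws call for opposite actions, their expected values of $p_{\rm wrong}$ sum to at least $1-\mathrm{TV}$. Moreover, $\mathrm{TV}\le\min\{\sqrt{\mathrm{KL}/2},\ \tfrac12\sqrt{\chi^2}\}$.

### B.1 Any Non-Constant Function Forces $\log m$

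Let $f(w)-f(v)=\gamma>0$, and use the single context $(v,w)$. Form $s=\lfloor m/k\rfloor$ groups of $k=\lceil\sqrt m\rceil$ copies. In the null instance, all objectives equal $f$. In alternative $I$, the objectives in group $I$ equal $-f$.

Let $p$ be the mass on $w$, and write $\Lambda=\|\lambda\|_\infty$ and $\Lambda_I=\max_{i\in I}\lambda_i$. The null regret is $\gamma\Lambda(1-p)$. Under alternative $I$ the loss is at least $\gamma\Lambda_Ip$, while the choice $p=\Lambda/(\Lambda+\Lambda_I)$ has loss at most $\gamma\Lambda\Lambda_I/(\Lambda+\Lambda_I)$. The two regrets therefore sum to at least

$$\gamma\Lambda_I-\frac{\gamma\Lambda\Lambda_I}{\Lambda+\Lambda_I}\ge\frac{\gamma\Lambda_I^2}{2\Lambda}.$$

By Cauchy–Schwarz and (1), $\mathbb E[\Lambda_I^2/\Lambda]\ge H_k^2/(mH_m)$. Also $H_m\le H_{k^2}\le2H_k$. So for every policy and every $I$, the two values of $\mathrm{SubOpt}_{\rm avg}$ sum to at least $\gamma/8$.

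Now choose $I$ uniformly. Given the features, the likelihood ratio against the null is an average of $s$ independent variables. Each has mean one and second moment $\exp(\sum_t4f(u_t)^2)\le e^{4n}$. Hence $\chi^2\le e^{4n}/s$.

If $n\le\frac14\log s$, then $\mathrm{TV}\le1/2$, and some instance has expected sub-optimality at least $\gamma/32$. Thus $n_\infty\ge n_{\rm avg}=\Omega(\log m)$ for $\varepsilon<\gamma/32$.

### B.2 Unbounded Uniform Covers Force $m$

**Lemma 4.** *Suppose $M(\gamma)=\infty$. For every $L$ and $\delta\in(0,\gamma/3]$, some $\mathcal G\in\mathfrak G$ contains functions $f_1,\dots,f_L$ with the following property. There are points $v_1,\dots,v_L$ and numbers $y_<,y_=,y_>$, with $|y_=-y_<|\ge\gamma/3$, such that $f_j(v_l)$ is within $\delta$ of $y_<$, $y_=$ or $y_>$ according as $l<j$, $l=j$ or $l>j$.*

**Proof.** Partition $[-1,1]$ into $Q$ cells of length at most $\delta$, and let $L'$ be large. Since $M(\gamma)=\infty$, some $\mathcal G$ contains more than $Q^{L'}$ functions at pairwise sup-distance greater than $\gamma$.

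For $j=1,\dots,L'$, use the pigeonhole principle to choose two of these functions, $f_j$ and $g_j$, that occupy the same cells at $v_1,\dots,v_{j-1}$. Then choose $v_j$ with $|f_j(v_j)-g_j(v_j)|>\gamma$.

Color each pair $l<j$ by the cells of the six values

$$f_j(v_l),\quad f_l(v_l),\quad f_l(v_j),\quad g_j(v_l),\quad g_l(v_l),\quad g_l(v_j).$$

For large $L'$, Ramsey's theorem gives a monochromatic set of $L+1$ indices. Discard its last index. Both sequences of functions now have the required three-level form, with cell midpoints as levels. They share $y_<$, and their values of $y_=$ differ by at least $\gamma-\delta$. One of them therefore has $|y_=-y_<|\ge\gamma/3$. ∎

Fix a positive integer $k\le m/2$, let $s=\lfloor m/(2k)\rfloor$, and apply the lemma with $L=3s$. For $j\in[s]$, put

$$x^j=(v_{3j-2},v_{3j-1}),\qquad A_j=f_{3j-1},\qquad B_j=f_{3j}.$$

The function $A_j$ has a gap of magnitude at least $\gamma/4$ at $x^j$. All other gaps of $A_j$, and all gaps of $B_j$, have magnitude at most $2\delta$. Moreover, $|A_j-B_j|\le2\delta$ at every feature in these contexts except $v_{3j-1}$.

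Draw $\sigma\in\{\pm1\}^s$ uniformly. Let the $j$-th pair of objectives be $(A_j,-B_j)$ if $\sigma_j=1$, and $(B_j,-A_j)$ otherwise. Use $k$ copies of each objective, and fill any remaining coordinates with $B_1$. By symmetry of $\mathcal G$, all objectives lie in $\mathcal G$. At $x^j$ exactly one group has a large gap, and $\sigma_j$ determines its sign.

Flipping $\sigma_j$ changes the data law by

$$\mathrm{KL}\le\frac{4n}{\kappa s}+4n\delta^2 .$$

For $n\le\kappa s/16$ this is at most $1/2$. The mean of $p_{\rm wrong}$ is then at least $1/4$, for every $j$ and every $\lambda$.

*Worst preference.* Take $k=1$ and equal weights. By (10), the Bayes risk is at least $\gamma/16-2\delta$. Hence $n_\infty=\Omega(\kappa m)$ for $\varepsilon<\gamma/16$.

*Averaged preference.* Let $I,I'$ be the two groups in a pair. By (1),

$$\mathbb E\min\{\Lambda_I,\Lambda_{I'}\}=\frac{2H_k-H_{2k}}m\ge\frac{H_k}{2m}.$$

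So (10) gives a Bayes risk of at least $\gamma H_k/(32H_m)-2\delta$. For $\varepsilon<\gamma/65$, put $\alpha=65\varepsilon/\gamma$ and $k=\lceil m^\alpha\rceil$. For large $m$ we have $H_k/H_m\ge\alpha/2$, so the risk exceeds $\varepsilon$. Hence $n_{\rm avg}=\Omega(\kappa m^{1-65\varepsilon/\gamma})$.

### B.3 Stars Force $m\log m$

Let $\mathcal H=\mathcal F^m$, with $\mathcal F$ not star-free. Then for some $\gamma>0$ there are $(\gamma,\delta)$-stars of every size for every $\delta>0$. Put $s=\lfloor m/2\rfloor$, with $m$ large.

From a sufficiently large star, keep $s+1$ points $v,w_1,\dots,w_s$ on which $f_0$ varies by at most $\delta$. Let $f_j$ be the function attached to $w_j$, and use the contexts $x^j=(v,w_j)$. The gap of $f_j$ has magnitude at least $\gamma/2$ at $x^j$ and at most $3\delta$ elsewhere.

Draw $J_1,\dots,J_{2s}$ independently and uniformly from $[s]$. Set $h_i=f_{J_i}$ for $i\le s$ and $h_i=-f_{J_i}$ for $s<i\le2s$. A remaining coordinate, if there is one, equals $f_0$.

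Fix $j$. Let $E_+$ be the event that exactly one index $i\in[2s]$ has $J_i=j$, and that this index is at most $s$. Define $E_-$ likewise, with the index greater than $s$. Each event has probability $(1-1/s)^{2s-1}\ge1/16$. The two events call for opposite actions at $x^j$.

Condition on the logged features, and negate the responses of objectives $s+1,\dots,2s$. Let $P_l$ be the law of one objective's $n$ responses when its mean is $f_l$. Let $\bar P$ be the average of $P_l$ over $l\ne j$. Under $E_+$, the response vectors $y^1,\dots,y^{2s}$ have density

$$\frac1s\sum_{i\le s}\frac{dP_j}{d\bar P}(y^i)$$

with respect to $\bar P^{\otimes2s}$. By independence, and then by convexity of $\chi^2$ in its second argument, their divergence from $\bar P^{\otimes2s}$ is

$$\frac1s\chi^2(P_j\|\bar P)\le\frac1{s(s-1)}\sum_{l\ne j}\exp\Big(\sum_t(f_j(u_t)-f_l(u_t))^2\Big).$$

Each squared difference is at most $4$ on $\{w_j,w_l\}$, a set of logging probability $2/(\kappa s)$. It is at most $4\delta^2$ elsewhere. Averaging over the features bounds the divergence by

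$$\frac1s\exp\Big(4n\delta^2+\frac{2e^4n}{\kappa s}\Big)\le\frac e{\sqrt s}\qquad\text{when }n\le\frac{\kappa s\log s}{4e^4}.$$

The same bound holds under $E_-$, with the same reference law. For large $s$, the two conditional data laws are therefore within total variation $1/2$.

Apply (10) with equal weights on $E_+$ and $E_-$, and use nonnegativity of regret elsewhere. The normalized Bayes regret at each $x^j$ is at least $\frac1{16}(\gamma/4-6\delta)$. Hence $n_\infty=\Omega(\kappa m\log m)$ for $\varepsilon<\gamma/64$.

### B.4 Infinite Fat-Shattering Dimension Prevents Learning

Suppose that arbitrarily large sets are $\gamma$-shattered. Choose $2s$ shattered points whose levels lie in an interval of length $\gamma$, and pair them into $s$ contexts. For every $\sigma\in\{\pm1\}^s$, some $f_\sigma$ has a gap of sign $\sigma_j$ and magnitude at least $\gamma$ at each context $j$. Let all objectives be copies of $f_\sigma$, with $\sigma$ uniform.

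The KL divergence from the law with zero mean rewards is at most $n/2$. Since the signs are independent, the mutual informations satisfy

$$\sum_jI(\sigma_j;\text{data})\le I(\sigma;\text{data})\le n/2 .$$

Let $\mathrm{TV}_j$ be the distance between the data laws given $\sigma_j=1$ and given $\sigma_j=-1$. Pinsker's inequality gives $\mathrm{TV}_j^2\le2I(\sigma_j;\text{data})$. For $s\ge4n$, the average of the $\mathrm{TV}_j$ is thus at most $1/2$. By (10), applied to the objective with the largest weight, both metrics have Bayes risk at least $\gamma/4$. This holds for every $n$.

## Appendix C: Completing the Proofs

**Proof of Theorems 1 and 3.** Suppose the fat-shattering dimension is finite. By Lemma 2, $\log N(\tau,2n)=O(\log n)$ for fixed $\tau$. The upper bounds follow from Theorem 2:

- Part (a) with $\tau=\varepsilon/140$ gives $n_\infty=O(m\log m)$. It also gives $n_{\rm avg}\le n_\infty=O(\log m)$ when $M(\tau)<\infty$.
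- Part (b) with $\tau=\varepsilon/144$ and $\alpha=\varepsilon/24$ gives $n_{\rm avg}=O(m^{1-\varepsilon/24}\log m)=O(m^{1-\varepsilon/25})$.
- Part (c) with $\tau=\varepsilon/28$ gives $n_\infty=O(m)$ for star-free classes.

Appendix B.1 supplies the logarithmic lower bounds. Appendix B.2 supplies the bounds $\Omega(m)$ and $\Omega(m^{1-C\varepsilon})$ whenever some $M(\gamma)$ is infinite. Appendix B.3 gives the lower bound on $n_\infty$ in case (iii), and Appendix B.4 gives case (iv). Each threshold on $\varepsilon$ depends only on the class or family. ∎

**Proof of (4).** For linear functions with features and parameters in Euclidean unit balls, Zhang (2002, Theorem 4) gives $\log N(\tau,n)\le C\tau^{-2}\log(2n/\tau)$ for $\tau\le1$, independently of dimension. Theorem 2(a) with $\tau=\varepsilon/140$ yields the upper bound.

For the lower bound, put $\gamma=5\varepsilon$ and $d=\lfloor\gamma^{-2}\rfloor$. Take orthonormal vectors $v_{il}$ for $i\in[m]$ and $l\in[d]$, and use the contexts $(0,v_{il})$ in the setup of Appendix B. Give objective $i$ the parameter $\gamma\sum_l\sigma_{il}v_{il}$, with independent fair signs.

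Flipping one sign has $\mathrm{KL}=2n\gamma^2/(\kappa md)$. If $n\le\kappa md/(4\gamma^2)$, then (10) with equal weights gives Bayes risk at least $\gamma/4>\varepsilon$. Since $d\ge\gamma^{-2}/2$, the lower bound follows. ∎
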